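# A Sharp Zeno Threshold for Derivative-Based Event-Triggered Control of Single-Input Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the event-triggering rule that updates a held input when the holding error reaches a function $\sigma$ of the rate of change of the feedback signal. For single-input plants, Zeno behavior is governed by the product $\theta$ of the slope of $\sigma$ at zero and the high-frequency loop gain. If $\theta<1$, the control cannot reverse near a nondegenerate turning point, and events accumulate from an open set of initial states. The small-gain tuning of Khan, Chen and Yan falls in this regime whenever the linearized closed loop is Hurwitz and the open loop has at least two non-decaying modes. Their example is Zeno as well. If $\theta>1$ on a compact set and the data are analytic, solutions in that set have a bounded event rate. For linear $\sigma$, they also have a uniform dwell time after a fixed number of events. We use this second regime to solve the perturbed output regulation problem globally, with no timer or threshold offset. The design applies to analytic plants with input-to-state stable inverse dynamics, exosystem states in a known compact set, bounded piecewise constant perturbations, and an input gain known to within a factor less than two. For this controller structure, the factor two cannot be increased.

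**Index Terms.** Event-triggered control, Zeno behavior, output regulation, nonlinear systems, over-relaxation, multi-agent systems.

## I. Introduction

An event-triggered controller usually compares a sampling error with a signal that vanishes at the control objective. With full state measurement, the norm of the state serves this purpose [3], [4]. With partial measurement, the comparison signal may vanish long before the objective is reached, and events may then accumulate in finite time. This is Zeno behavior.

In their two-step design for output synchronization, Khan, Chen and Yan [1] use an unusual comparison signal (see also [2]). Let $\varpi$ be the difference between the held input and the current feedback value, and let $q$ be the time derivative of the feedback value. An event occurs when $|\varpi|=\sigma(|q|)$, with $\sigma$ chosen small enough for a small-gain argument.

Since $q$ vanishes whenever the feedback signal has a smooth maximum or minimum, we ask: *can a control generated by this rule ever turn around?* The answer depends on $\sigma$ and leads to two problems.

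*Problem 1 - Zeno Behavior of the Derivative Trigger*

Relative thresholds built from an output are known to cause Zeno behavior near zeros of that output [5], [6]. A related failure in consensus was identified in [7]. The derivative trigger has an additional feature: $q$ depends directly on the input, so it jumps at each event. We show that the jump multiplies $q$ by $1-\theta_k$, where $\theta_k$ acts as a relaxation factor.

If $\theta_k<1$, the sign of $q$ never changes, and the events converge quadratically to a turning point. The small-gain condition forces this case near the origin under mild conditions on the linearization. Under those conditions, the Zeno exclusion asserted in [1, Theorem IV.1] does not hold.

If $\theta_k>1$, every event reverses the control. We prove that an analytic sample-and-hold loop confined to a compact set can make only boundedly many consecutive reversals in a short time. The argument builds on the zero-counting method of de la Vallée Poussin [13] and its combination with Noetherianity, as in Sussmann's bounds on bang-bang switchings [14]. The new difficulty is that $q$ and its derivatives are discontinuous, and that $q$ changes sign only through its jumps.

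*Problem 2 - Over-Relaxed Perturbed Output Regulation*

Existing designs with partial measurement add some device to exclude Zeno behavior. A constant offset gives practical stability or regulation [5], [12]. Asymptotic results use a timer [8], a timer with a dynamic variable [9], a decaying threshold signal [10], or an observer [17]. The closest work is that of Zhu, Chen, Hill and Du [11]. It also starts from input-to-state stability (ISS) with respect to the actuator error, but its trigger uses a supremum norm over past time.

Our design keeps the rule of [1], which stores nothing except the held input. The small-gain proof of [1] is unavailable in the over-relaxed regime. We replace it by a direct estimate on the held values, followed by standard gain assignment [15]. The result needs analytic data, ISS inverse dynamics, and an input gain in $[b_1,b_2]$ with $b_2<2b_1$. We know of no earlier Zeno-free global regulation result for such plants that uses a memoryless, offset-free trigger based on one feedback signal and its derivative.

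Section II states the two problems. Sections III and IV solve them. Section V revisits the example of [1], and Section VI concludes.

## II. Problem Formulation

Consider the single-input loop
$$
\dot x=f(x,u)=f_0(x)+g(x)u,\qquad u(t)=u_k:=\kappa(x(t_k)),\quad t\in[t_k,t_{k+1}), \tag{1}
$$
where $t_0=0$ and $f_0,g,\kappa$ are at least $C^2$. Write
$$
\hat u=\kappa(x),\qquad \varpi=u-\hat u,\qquad q=\frac{d\hat u}{dt},\qquad a(x)=-\frac{\partial\kappa}{\partial x}g(x).
$$
We call $a$ the high-frequency loop gain. Events are generated by
$$
t_{k+1}=\inf\{t>t_k:\ |\varpi(t)|\ge\sigma(|q(t)|),\ \varpi(t)\ne0\}. \tag{2}
$$
This is the rule of [1], including its convention that $\varpi=q=0$ does not trigger. We write an inequality because external switching can make $q$ jump in Problem 2.

**Assumption 1.** The function $\sigma$ is of class $\mathcal K$, and $\sigma_-:=\liminf_{s\to0^+}\sigma(s)/s>0$.

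Assumption 1 is in force throughout. It holds in [1], where $\gamma(\sigma(s))=cs$ for a locally Lipschitz $\gamma$.

A solution is *Zeno* if its event times form an infinite sequence with a finite limit. Put $h_k=t_{k+1}-t_k$ and $\Delta_k=u_{k+1}-u_k$. Let $q_k^-$ and $q_k^+$ be the values of $q$ just before and just after $t_k$. Between events, the successive derivatives of $q$ are
$$
Y_0(x,u)=\frac{\partial\kappa}{\partial x}f(x,u)=q,\qquad Y_{i+1}(x,u)=\frac{\partial Y_i}{\partial x}f(x,u),
$$
as far as smoothness allows. A state $x^*$ is a *turning point* if $Y_0=0$ and $Y_1\ne0$ at $(x^*,\kappa(x^*))$. At such a state, the control of the continuous-time loop has a nondegenerate extremum in time.

**Problem 1 - Zeno Behavior of the Derivative Trigger:** Determine for which $\sigma$ the loop (1)–(2) has Zeno solutions, and bound the inter-event times when it has none.

The second problem concerns a plant, augmented with its internal model, in the form
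$$
\dot\zeta=F(\zeta,y,\nu,\mu),\qquad \dot y=b(w)\,[\,u-d(\zeta,y,\nu,\mu)\,],\qquad \dot v=Av+B\mu. \tag{3}
$$
Here $y$ is scalar, $w$ is an unknown constant, and $\nu=(v,w)$. The regulation error is a component of $(\zeta,y)$. The signal $\mu$ is the consensus input of the reference model. It is bounded, right-continuous and piecewise constant, with finitely many switches on each bounded interval.

**Problem 2 - Over-Relaxed Perturbed Output Regulation:** Find $\kappa(y)$ and $\sigma$ such that, for all $(\zeta(0),y(0))$, the solution of (2)–(3) is bounded, is not Zeno, and satisfies
$$
\limsup_{t\to\infty}\|(\zeta(t),y(t))\|\le\hat\gamma\Big(\limsup_{t\to\infty}|\mu(t)|\Big) \tag{4}
$$
for a fixed $\hat\gamma\in\mathcal K$.

Both solutions start from a description of a single event.

**Lemma II.1.** Consider (1)–(2). Suppose that $q_k^+\ne0$ or that $f_0,g,\kappa$ are real analytic. Then $t_{k+1}>t_k$. Either $q\equiv0$ after $t_k$ and no further event occurs, or $q$ has a constant nonzero sign on $(t_k,t_{k+1})$. If the event $t_{k+1}$ occurs, then $\Delta_k$ and $q_{k+1}^-$ have that sign, and
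$$
|\Delta_k|=\int_{t_k}^{t_{k+1}}|q|\,dt=\sigma(|q_{k+1}^-|), \tag{5}
$$
$$
q_{k+1}^+=(1-\theta_k)\,q_{k+1}^-,\qquad \theta_k:=a(x(t_{k+1}))\,\frac{\sigma(|q_{k+1}^-|)}{|q_{k+1}^-|}. \tag{6}
$$

*Proof.* Unless $q\equiv0$, one has $q(t_k+s)\sim c_*s^j$ as $s\to0^+$, for some $c_*\ne0$ and $j\ge0$. Since $\dot\varpi=-q$, it follows that $\varpi(t_k+s)\sim-c_*s^{j+1}/(j+1)$. By Assumption 1, $0<|\varpi|<\sigma(|q|)$ for small $s>0$.

While these inequalities hold, $q$ cannot vanish and $|\varpi|$ increases. Their first failure is therefore an equality $|\varpi|=\sigma(|q|)>0$, which gives (5). Finally, $\partial Y_0/\partial u=-a$, so $q_{k+1}^+=q_{k+1}^--a\Delta_k$. This is (6). ∎

## III. Problem 1 - Zeno Behavior of the Derivative Trigger

We begin with the under-relaxed case, which does not require analyticity.

**Theorem III.1.** Consider (1)–(2).

(i) If $q(0)\ne0$ and $\theta_k<1$ at every event, then $\hat u$ is strictly monotone for as long as the solution exists and the events have not accumulated.

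(ii) Let $x^*$ be a turning point. Suppose $a(x)\sigma(s)<s$ for all $x$ near $x^*$ and all small $s>0$. Then every initial state sufficiently close to $x^*$ with $Y_0Y_1<0$ gives a Zeno solution. These states form a nonempty open set whose closure contains $x^*$.

(iii) Suppose also that $\sigma(s)/s\to\sigma_0<\infty$ as $s\to0^+$, with $\sigma_0a(x^*)<1$. Then these solutions satisfy
$$
\lim_{k\to\infty}\frac{h_{k+1}}{h_k^2}=\frac{1-\sigma_0a(x_\infty)}{2\sigma_0},\qquad x_\infty=\lim_{k\to\infty}x(t_k). \tag{7}
$$

*Proof.* Part (i) follows from Lemma II.1 by induction.

For (ii), reversing the signs of $u,\kappa,g$ leaves $a$ unchanged. We may thus assume $Y_1=-2\varrho<0$ at $(x^*,\kappa(x^*))$. Choose a closed ball $\mathcal B$ around $x^*$ so small that, on $\mathcal B\times\kappa(\mathcal B)$ and with $L=\max_{\mathcal B}|a|$,
$$
Y_1\le-\varrho,\qquad L|Y_0|\le\varrho/2,\qquad a\,\sigma(|Y_0|)<|Y_0|\ \text{ whenever }Y_0\ne0.
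$$
Let $q(0)>0$. While $x$ remains in $\mathcal B$, part (i) gives $q>0$. The jumps of $q$ up to time $t$ have total size at most $L\int_0^tq$. Hence
$$
0<q(t)\le q(0)-\varrho t+L\int_0^tq\,ds\le q(0)-\varrho t/2. \tag{8}
$$
Put $T=2q(0)/\varrho$. If $x(0)$ is close enough to $x^*$, then $T$ is too short for $x$ to leave $\mathcal B$. With only finitely many events in $[0,T]$, the solution would reach time $T$ and contradict (8). So it is Zeno.

Along $\dot x=f(x,\kappa(x))$, the derivative of $Y_0(x,\kappa(x))$ is $Y_1-aY_0$. This equals $-2\varrho$ at $x^*$. Points just before $x^*$ on that orbit therefore have $Y_0>0>Y_1$, which proves the last assertion of (ii).

For (iii), $x$ has bounded velocity, so $x_\infty$ exists. Along the solution, $Y_1$ tends to some $-\varrho_\infty<0$. Since $q$ decreases between events, $\Delta_k\le h_kq_k^+$. By (5), $q_{k+1}^-\sim\Delta_k/\sigma_0=o(q_k^+)$. Integrating $\dot q=Y_1$ now gives
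$$
q_k^+\sim\varrho_\infty h_k,\qquad \Delta_k\sim\varrho_\infty h_k^2/2.
$$
By (6), $q_{k+1}^+/\Delta_k\to1/\sigma_0-a(x_\infty)$. These relations give (7). ∎

We apply this to the setting of [1]. Fix $w$ and let $\mu=0$. The augmented plant there has the form
$$
\dot\xi=\bar f(\xi,v)+Eu,\qquad \dot v=Av,\qquad \bar f(0,v)=0,
$$
with a smooth feedback $\kappa(\xi)$ satisfying $\kappa(0)=0$. Regarding $\varpi$ as an input, the design provides $\beta\in\mathcal{KL}$ and a locally Lipschitz $\gamma\in\mathcal K_\infty$ such that
$$
|q(t)|\le\max\{\beta(\|\xi(0)\|,t),\ \gamma(\|\varpi_{[0,t]}\|)\},\qquad \gamma(\sigma(s))=cs,\quad 0<c<1. \tag{9}
$$
Here $\|\varpi_{[0,t]}\|$ is the supremum norm on $[0,t]$. Let $A_o=\partial_\xi\bar f(0,0)$, $K=\partial_\xi\kappa(0)$ and $A_c=A_o+EK$.

**Corollary III.1.** Suppose (9) holds and $A_c$ is Hurwitz. Suppose $A_o$ has at least two eigenvalues, counted with multiplicity, in the closed right half-plane. Then every neighborhood of $(\xi,v)=0$ contains a nonempty open set of initial states with Zeno solutions.

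*Proof.* The identity
$$
\det(zI-A_o)=\det(zI-A_c)\,[1+K(zI-A_c)^{-1}E]
$$
shows that $\gamma_1:=\sup_{t\ge0}|Ke^{A_ct}E|$ is positive. Also $\gamma_1\ge|KE|=|a(0)|$.

Take $v=0$, $\xi(0)=0$ and $\varpi\equiv s$. For fixed $t$, one has $q(t)=sKe^{A_ct}E+o(s)$ as $s\to0^+$. Thus (9) gives $\liminf_{s\to0^+}\gamma(s)/s\ge\gamma_1$, and so $\limsup_{s\to0^+}\sigma(s)/s\le c/\gamma_1$. Consequently $a(x)\sigma(s)<s$ for $x=(\xi,v)$ near zero and small $s>0$.

Next, $K\neq0$, and the rows $KA_c$ and $KA_c^2$ are independent. Otherwise, since $A_c$ is invertible, $KA_c$ would be a multiple of $K$. Then $\ker K$ would be invariant under $A_c$, with $A_o=A_c$ on it. This would leave $A_o$ at most one eigenvalue in the closed right half-plane.

At $v=0$ and $u=\kappa(\xi)$, the gradients of $Y_0$ and $Y_1$ at $\xi=0$ are $KA_c$ and $KA_c^2-(KE)KA_c$. They are independent, so the hypersurface $Y_0=0$ contains turning points arbitrarily near the origin. Theorem III.1(ii) applies at these points. ∎

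**Remark III.1.** With the held input set to zero, the actuator compensator of [1] runs freely with the spectrum of its steady-state generator. The condition on $A_o$ therefore holds whenever that generator contains a sinusoid.

If $\gamma(s)=\gamma_0s$, more is true. Letting $|\varpi|\to\infty$ in (9) at $t=0$ gives $|a|\le\gamma_0$ wherever (9) holds. Then $\theta_k\le c$ at all events, and every non-Zeno solution with $q(0)\ne0$ has a monotone control.

We now turn to the over-relaxed case. For the rest of this section, $f_0,g,\kappa$ are real analytic, $X$ is a compact set of states, and $U$ is a compact interval containing $\kappa(X)$. Two lemmas precede the main result. The first is standard.

**Lemma III.1.** There are an integer $n\ge1$ and a constant $M\ge1$ such that, on $X\times U$ and with $|Y|:=\max_{0\le i<n}|Y_i|$,
$$
|Y_n|\le M|Y|,\qquad |\partial Y_i/\partial u|\le M\ \ (0\le i<n),\qquad |Y_0|\le M. \tag{10}
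$$

*Proof.* The ring of real analytic germs at a point is Noetherian. Hence, near each point of $X\times U$, some $Y_j$ is a combination of $Y_0,\dots,Y_{j-1}$ with analytic coefficients. Differentiation along $f$ shows that every later $Y_i$ is such a combination on the same neighborhood.

Shrink these neighborhoods to relatively compact ones, take a finite subcover, and let $n$ be the largest index $j$ that occurs. This gives the first bound. The other two follow by enlarging $M$. ∎

The second lemma holds for arbitrary sampling instants, whatever rule produces them.

**Lemma III.2.** Let $t_0<\dots<t_{n+1}$ be consecutive sampling instants of a solution of (1) that stays in $X$. If $\Delta_0,\dots,\Delta_n$ are nonzero and alternate in sign, then $t_{n+1}-t_0\ge1/(2M)$.

*Proof.* Suppose $\ell:=t_{n+1}-t_0<1/(2M)$. Along the solution, $\dot Y_i=Y_{i+1}$ between samples. For $i<n$, the jump of $Y_i$ at $t_{l+1}$ has size at most $M|\Delta_l|$.

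We claim that for each $i=0,\dots,n-1$ there are non-sampling times $s_{i,0}<\dots<s_{i,n-i}$, with $s_{i,j}\in(t_j,t_{j+i+1})$, at which $Y_i$ alternates in sign and
$$
|Y_i(s_{i,j})|\ge2M\sum_{l=j}^{j+i}|\Delta_l|. \tag{11}
$$
For $i=0$, the mean value theorem gives $s_{0,j}\in(t_j,t_{j+1})$ with $Y_0(s_{0,j})=\Delta_j/h_j$. Since $1/h_j>2M$, the claim holds.

Assume the claim for some $i<n-1$. The sampling instants between $s_{i,j}$ and $s_{i,j+1}$ are among $t_{j+1},\dots,t_{j+i+1}$. By (11), the jumps of $Y_i$ there have total size at most $\frac12|Y_i(s_{i,j})|$. The two endpoint values have opposite signs. Therefore $\int_{s_{i,j}}^{s_{i,j+1}}Y_{i+1}\,dt$ has the sign of $Y_i(s_{i,j+1})$ and magnitude at least
$$
\tfrac12\big(|Y_i(s_{i,j})|+|Y_i(s_{i,j+1})|\big).
$$
The interval of integration is shorter than $1/2$. It thus contains an interior non-sampling time $s_{i+1,j}$ at which $Y_{i+1}$ has that sign and
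$$
|Y_{i+1}(s_{i+1,j})|\ge|Y_i(s_{i,j})|+|Y_i(s_{i,j+1})|\ge2M\sum_{l=j}^{j+i+1}|\Delta_l|.
$$
The new times are increasing in $j$, lie in $(t_j,t_{j+i+2})$, and carry alternating signs. The claim follows.

In particular, each of $Y_0,\dots,Y_{n-1}$ takes both signs on $(t_0,t_{n+1})$. Its absolute value is therefore bounded by its total variation on that interval. Let $S>0$ be the supremum of $|Y|$ there. By (10), and because $\sum_l|\Delta_l|\le\int|Y_0|\,dt\le\ell S$,
$$
S\le\ell MS+M\sum_l|\Delta_l|\le2M\ell S<S.
$$
This is a contradiction. ∎

**Theorem III.2.** Let $f_0,g,\kappa$ be real analytic, let $X$ be compact, and suppose
$$
\min_Xa>0,\qquad \sigma_-\min_Xa>1. \tag{12}
$$
Then there are an integer $n$ and constants $T_0,\tau,\varepsilon>0$ such that every solution of (1)–(2) has the following properties while it stays in $X$.

(i) Any $n+2$ consecutive events satisfy $t_{k+n+1}-t_k\ge T_0$. In particular, events do not accumulate.

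(ii) If $k\ge n+1$ and $|\Delta_j|\le\varepsilon$ for $k-n-1\le j<k$, then $h_k\ge\tau$.

If $\sigma$ is linear, one can take $\varepsilon=\infty$, so that $h_k\ge\tau$ for all $k\ge n+1$.

*Proof.* Take $n$ and $M$ from Lemma III.1. By (12), there are $\theta_*>1$ and $\varepsilon>0$ such that $a(x)\sigma(s)\ge\theta_*s$ whenever $x\in X$ and $\sigma(s)\le\varepsilon$. For linear $\sigma$, this holds with $\varepsilon=\infty$. Put $c_0=(1-1/\theta_*)\min_Xa$. By Lemma II.1,
$$
|\Delta_j|\le\varepsilon\quad\Longrightarrow\quad q_{j+1}^+\Delta_j<0\ \text{ and }\ |q_{j+1}^+|\ge c_0|\Delta_j|. \tag{13}
$$

Let $T_0=\min\{1/(2M),\varepsilon/M\}$. If $t_{k+n+1}-t_k<T_0$, then $|\Delta_j|\le Mh_j\le\varepsilon$ for $k\le j\le k+n$. By (13) and Lemma II.1, these increments alternate in sign. This contradicts Lemma III.2 and proves (i).

For (ii), we show that an interval that is not short cannot be followed by a very short one. Between events, (10) and Gronwall's inequality imply that $|Y|$ changes by a factor of at most $2$ over a time $1/(2M)$, forward or backward. By equivalence of norms on polynomials, there is $c_n\in(0,1]$ with
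$$
\int_0^1\Big|\sum_{i<n}p_i\frac{(-r)^i}{i!}\Big|\,dr\ge c_n\max_{i<n}|p_i|\qquad\text{for all }p\in\mathbb R^n.
$$

Suppose $|\Delta_j|\le\varepsilon$. Put $\delta_0=c_n/(4M)$ and $\delta=\min\{h_j,\delta_0\}$. Let $Y^-$ and $Y^+$ be the values of $(Y_0,\dots,Y_{n-1})$ just before and just after $t_{j+1}$. For $0<s<\delta$, Taylor's formula gives
$$
\Big|q(t_{j+1}-s)-\sum_{i<n}Y_i^-\frac{(-s)^i}{i!}\Big|\le2M|Y^-|s^n.
$$
Using (5) and $\delta\le1$,
$$
|\Delta_j|\ge(c_n\delta^n-2M\delta^{n+1})\,|Y^-|\ge\tfrac12c_n\delta^n|Y^-|.
$$
Together with (10) and (13), this yields
$$
|Y^+|\le|Y^-|+M|\Delta_j|\le C_1\delta^{-n}|q_{j+1}^+|,\qquad C_1=\max\Big\{1,\frac{2/c_n+M}{c_0}\Big\}.
$$
For $0<s<\min\{h_{j+1},\delta^n/(4MC_1)\}$, we then have
$$
|q(t_{j+1}+s)-q_{j+1}^+|\le2Ms|Y^+|\le\tfrac12|q_{j+1}^+|,
$$
and hence $|\varpi|\le3s|q|$ at time $t_{j+1}+s$. An event requires $|\varpi|\ge\sigma_1|q|$, where $\sigma_1=\inf_{0<r\le M}\sigma(r)/r>0$. Therefore
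$$
h_{j+1}\ge\phi(h_j),\qquad \phi(r):=\min\Big\{\frac{\min\{r,\delta_0\}^n}{4MC_1},\ \frac{\sigma_1}{3}\Big\}.
$$

The function $\phi$ is nondecreasing, and $0<\phi(r)\le r$ for $r>0$. By (i), one of $h_{k-n-1},\dots,h_{k-1}$ is at least $T_0/(n+1)$. Thus (ii) holds with $\tau$ equal to the $(n+1)$-st iterate of $\phi$ at $T_0/(n+1)$. ∎

**Remark III.2.** Consider a linear loop $\dot x=A_ox+Eu$ with $\kappa=Kx$ and $\sigma(s)=\sigma_0s$. Then $\theta=-\sigma_0KE$ is constant and $Y_i=KA_o^i(A_ox+Eu)$. By the Cayley–Hamilton theorem, the first two bounds in (10) hold globally with $n=\dim x$. The third is not needed when $\sigma$ is linear.

Hence, if $\theta>1$, all intervals after the first $n+1$ have a positive lower bound independent of the initial state. If $\theta<1$ and $KA_c,KA_c^2$ are independent, an open cone of initial states is Zeno. The threshold $\theta=1$ is therefore sharp.

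## IV. Problem 2 - Over-Relaxed Perturbed Output Regulation

Theorem III.2 concerns solutions in a compact set. It remains to obtain boundedness and convergence without (9). We make two assumptions on (3).

**Assumption 2.** The functions $F,d,b$ are real analytic, and $\nu(t)$ stays in a known compact set $\mathbb V$. For $\nu\in\mathbb V$, one has $d(0,0,\nu,0)=0$ and $0<b_1\le b(w)\le b_2$.

**Assumption 3.** There are $\beta\in\mathcal{KL}$ and $\gamma_y,\gamma_\mu\in\mathcal K$, with $\gamma_y(r)=O(r)$ as $r\to0^+$, such that the $\zeta$-subsystem satisfies
$$
\|\zeta(t)\|\le\max\{\beta(\|\zeta(s)\|,t-s),\ \gamma_y(\|y_{[s,t]}\|),\ \gamma_\mu(\|\mu_{[s,t]}\|)\},\qquad t\ge s,
$$
uniformly over signals $\nu$ with values in $\mathbb V$.

**Remark IV.1.** For an agent of [1] with relative degree one, $y$ is the tracking error. The state $\zeta$ collects the inverse-dynamics and internal-model errors. For higher relative degree, (3) is the form reached before the last step of the usual recursive design [16]. We take Assumption 3 as a hypothesis and verify it for the example in Section V. Analyticity is not assumed in [1].

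Define
$$
\alpha(r)=r+\max\{|d|:\ \|\zeta\|,|y|,|\mu|\le r,\ \nu\in\mathbb V\},
$$
$$
\chi(r)=\alpha(\max\{r,\gamma_y(r)\}),\qquad \chi_\mu(r)=\alpha(\max\{r,\gamma_\mu(r)\}).
$$
These functions are of class $\mathcal K_\infty$, and $\chi(r)/r$ is bounded on every interval $(0,R]$. Suppose $b_2<2b_1$, and choose
$$
\lambda\in(b_2/2,\,b_1),\qquad \bar\theta=b_2/\lambda\in(1,2),\qquad \Gamma=\frac5{2-\bar\theta}.
$$
Let $\psi$ be an odd entire function with nonnegative Taylor coefficients such that
$$
\psi'(0)>0,\qquad \psi(r)\ge2\Gamma\chi(r)\quad(r\ge0). \tag{14}
$$
Such a function exists. Take
$$
\psi(r)=r\Big[p_0+\sum_{j\ge1}(r/j)^{2n_j}\Big],
$$
where $p_0>0$ bounds $2\Gamma\chi(r)/r$ on $(0,2]$. Choose strictly increasing positive integers $n_j$ so that $(1+1/j)^{2n_j}$ bounds the same ratio on $[j+1,j+2]$.

The function $m(r)=\psi'(\psi^{-1}(r))$ is positive, continuous and nondecreasing for $r\ge0$. The controller and threshold are
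$$
\kappa(y)=-\psi(y),\qquad \sigma^{-1}(r)=\lambda\,r\,m(2r). \tag{15}
$$
If $\psi$ is linear, so is $\sigma$.

Between switches of $\mu$, the closed loop is an analytic system of the form (1) with $x=(\zeta,y,v,w,\mu)$. It satisfies
$$
q=b\,m(|\hat u|)\,(d-u),\qquad a=b\,\psi'(y),\qquad \sigma_-=\frac1{\lambda\psi'(0)},\qquad \sigma_-a\ge\frac{b_1}\lambda>1. \tag{16}
$$
A switch of $\mu$ may trigger an event immediately. However, the local argument in Lemma II.1 shows that no event occurs just after a time at which $\varpi=0$. Thus (2) defines strictly increasing event times, and $|\varpi|\le\sigma(|q|)$ always holds.

The next lemma replaces the small-gain condition (9). Its constants do not depend on $\psi$.

**Lemma IV.1.** Under (15), the following hold for $t\in[t_k,t_{k+1})$ and $D\ge0$.

(a) If $|u_k|\le D$ and $|d(t)|\le D$, then $|\hat u(t)|\le5D$.

(b) If $|u_k|>D$ and $|d|\le D$ on $[t_k,t]$, then either $\hat u(t)$ lies between $0$ and $u_k$, or it has the opposite sign to $u_k$ and
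$$
|\hat u(t)|\le(\bar\theta-1)|u_k|+\bar\theta D.
$$

Consequently,
$$
|\hat u(t)|\le\max\{|u_k|,\ \Gamma\|d_{[t_k,t]}\|\}. \tag{17}
$$
By continuity of $\hat u$, these bounds pass to $u_{k+1}=\hat u(t_{k+1})$.

*Proof.* By (15) and (16), the inequality $|\varpi|\le\sigma(|q|)$ reads
$$
\lambda|\varpi|\,m(2|\varpi|)\le b\,m(|\hat u|)\,|d-u|.
$$
If $2|\varpi|\ge|\hat u|$, monotonicity of $m$ gives $|\varpi|\le\bar\theta|d-u|$. So in every case
$$
|\varpi|\le\max\{\bar\theta|d-u|,\ |\hat u|/2\}. \tag{18}
$$
In case (a), this gives $|\hat u|\le D+\max\{4D,|\hat u|/2\}$, and hence $|\hat u|\le5D$.

In case (b), assume by symmetry that $u_k>D$. Then $q<0$ on $[t_k,t]$, so $\hat u(t)\le u_k$. If $\hat u(t)<0$, then $|\varpi|=u_k+|\hat u|>|\hat u|/2$. By (18), $u_k+|\hat u|\le\bar\theta(u_k+D)$, as claimed.

The bound in (b) is a convex combination of $|u_k|$ and $\bar\theta D/(2-\bar\theta)$. Both $5$ and $\bar\theta/(2-\bar\theta)$ are at most $\Gamma$, so (17) follows. ∎

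**Theorem IV.1.** Consider (3) under Assumptions 2 and 3, with $b_2<2b_1$ and with $\mu$ bounded and piecewise constant as in Section II. Use the rule (2) with the design (15). Then every solution exists for all $t\ge0$, and the following hold.

(i) There is $\rho\in\mathcal K$ with $\sup_t\|(\zeta,y)\|\le\rho(\max\{\|\zeta(0)\|,|y(0)|,\sup_t|\mu|\})$.

(ii) An interval of length $T$ containing $J$ switches of $\mu$ contains at most $C(1+T+J)$ events. For a given plant family and design, $C$ depends only on bounds for the initial state and for $\mu$.

(iii) The asymptotic estimate (4) holds.

(iv) If $\mu$ vanishes from some time on, then $(\zeta,y)\to0$ and $\inf_kh_k>0$.

In particular, Problem 2 is solved.

*Proof.* Let $t$ be a time that the solution reaches after finitely many events, and put $r=\|y_{[0,t]}\|$. Induction on (17) gives
$$
\psi(r)\le\max\{\psi(|y(0)|),\ \Gamma\|d_{[0,t]}\|\}.
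$$
By Assumption 3,
$$
\|d_{[0,t]}\|\le\max\{\alpha(\beta(\|\zeta(0)\|,0)),\ \chi(r),\ \chi_\mu(\sup|\mu|)\}.
$$
Since $\Gamma\chi(r)\le\psi(r)/2$, we obtain
$$
\psi(r)\le\max\{\psi(|y(0)|),\ \Gamma\alpha(\beta(\|\zeta(0)\|,0)),\ \Gamma\chi_\mu(\sup|\mu|)\}.
$$
Together with Assumption 3, this proves the bound in (i) on the interval of existence.

The state $x$ thus stays in a compact set $X$, on which (12) holds by (16). Apply Theorem III.2(i) on each interval where $\mu$ is constant, starting from the first event in that interval. A time interval of length $T$ with $J$ switches then contains at most $(n+1)(T/T_0+J+1)$ events. This proves (ii). Neither finite escape nor accumulation of events can occur, so the solution is global.

For (iii), fix $D>\limsup_{t\to\infty}|d(t)|$. We first show that $\limsup|\hat u|\le\Gamma D$.

*Case 1: finitely many events.* The last held value satisfies $|u|\le D$, since otherwise $\dot y=b(u-d)$ would make $y$ unbounded. Lemma IV.1(a) then gives $|\hat u(t)|\le5D\le\Gamma D$ for large $t$.

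*Case 2: infinitely many events.* By (ii), $t_k\to\infty$. By (17), the sequence $r_k=\max\{|u_k|,\Gamma D\}$ is eventually nonincreasing, and for large $k$ it bounds $|\hat u|$ on $[t_k,\infty)$. Suppose its limit $r_\infty$ exceeds $\Gamma D$. Then $|u_k|\to r_\infty$.

If $u_k$ changes sign infinitely often, Lemma IV.1(b) gives $r_\infty\le(\bar\theta-1)r_\infty+\bar\theta D$. This implies $r_\infty\le\Gamma D$, a contradiction. Otherwise, $u$ eventually has a fixed sign with $|u|>\Gamma D$. Then $y$ is unbounded, which contradicts (i).

Now put $\bar y=\limsup|y|$ and $\bar\mu=\limsup|\mu|$. Assumption 3 gives
$$
\limsup\|\zeta\|\le\max\{\gamma_y(\bar y),\gamma_\mu(\bar\mu)\}.
$$
Letting $D$ decrease to $\limsup|d|$, we obtain
$$
\psi(\bar y)\le\Gamma\max\{\chi(\bar y),\chi_\mu(\bar\mu)\}.
$$
By (14), $\bar y\le\psi^{-1}(\Gamma\chi_\mu(\bar\mu))$. This proves (4).

For (iv), part (iii) gives $(\zeta,y)\to0$. If there are infinitely many events, then $\Delta_k\to0$, and Theorem III.2(ii) gives $h_k\ge\tau$ for all large $k$. In either case only finitely many other intervals remain, and each is positive. ∎

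**Remark IV.2.** Suppose the reference models of a network reach consensus with $\mu_i\to0$ and $\nu_i\in\mathbb V_i$. Suppose also that each $\mu_i$ has a fixed dwell time between switches, as in the first step of [1]. If each agent satisfies the hypotheses of Theorem IV.1, all tracking errors tend to zero. The outputs then synchronize, and every agent has a bounded regulation event rate.

**Remark IV.3.** Under persistent switching, the count in (ii) cannot in general be improved to a dwell time. Consider $\dot y=u+\mu$ with linear $\psi$ and $u(0)+\mu(0)\ne0$. While $\mu$ is constant, events continue indefinitely and $u+\mu$ decays geometrically.

Switching $\mu$ to $-u$ a small time $\delta$ after an event makes $q=0$ while $\varpi\ne0$. This triggers another event at once. Repeating the switch at sufficiently separated times with $\delta\to0$ keeps $\mu$ bounded and gives $\inf_kh_k=0$.

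The restriction on $b_2/b_1$ comes from the controller structure. The relaxation factor must be large enough to avoid Zeno behavior at $b_1$ and small enough to preserve stability at $b_2$.

**Theorem IV.2.** Let $b_2>2b_1$, and consider the family
$$
\dot\zeta=-\zeta,\qquad \dot y=w_1\zeta+w_2y+bu,\qquad w_1,w_2\in[0,1],\quad b\in[b_1,b_2],
$$
which satisfies Assumptions 2 and 3. Let $\kappa(y)$ be any $C^2$ feedback with $\kappa(0)=0$. Let $\sigma\in\mathcal K$ satisfy $\sigma(s)/s\to\sigma_0\in(0,\infty]$ as $s\to0^+$. Then, for some member of the family, the rule (2) produces either Zeno solutions starting arbitrarily near the origin or an unstable origin.

*Proof.* Put $m_0=-\kappa'(0)$.

*Case 1: $m_0\le0$.* Take $(w_1,w_2)=(0,1)$. For small $y>0$, one has $b\kappa(y)\ge-y/2$. A solution with small $y(0)>0$ therefore increases with $\dot y\ge y/2$. It either is Zeno or leaves a fixed neighborhood of the origin.

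*Case 2: $m_0>0$ and $\sigma_0b_1m_0<1$.* Take $(w_1,w_2)=(1,0)$ and $b=b_1$. At $\zeta=-b_1\kappa(y)$ with small $y\ne0$, one has $Y_0=0$ and $Y_1=-\kappa'(y)\zeta\ne0$. Theorem III.1(ii) applies at these turning points.

*Case 3: $m_0>0$ and $\sigma_0b_1m_0\ge1$.* Then $\sigma_0b_2m_0>2$. Take $w_1=w_2=0$ and $b=b_2$. Here $q=-au$, so (6) gives $u_{k+1}=(1-\theta_k)u_k$. While the solution stays in a sufficiently small neighborhood of the origin, $\theta_k\ge\theta'>2$ for a fixed $\theta'$.

A solution with $y(0)\ne0$ cannot stay in that neighborhood. With infinitely many events, $|u_k|$ would grow geometrically. With finitely many, $y$ would drift at a constant nonzero speed. ∎

**Remark IV.4.** The factor two can be avoided if the trigger may store one more number. The jump of $q$ caused by the first update is $-b\psi'(y)\Delta_0$, which reveals $b$. Use $\lambda=3b_2/4$ until that event and $\lambda=3b/4$ afterwards, with $\bar\theta=4/3$.

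Lemma IV.1 needs only $b/\lambda\le\bar\theta$. The event count needs only $b/\lambda>1$ after the first event. Theorem IV.1 then holds for any ratio $b_2/b_1$, with $C$ allowed to depend on $w$.

## V. A Numerical Example

The agent in [1, Section V], with its compensator and reference model, is
$$
\begin{aligned}
&\dot z_1=-z_1,\qquad \dot z_2=-z_2+2x_1,\qquad \dot x_1=-z_2+z_1x_1+wx_1+u+H\eta,\\
&\dot\eta=\mathsf M\eta+\mathsf N(u+H\eta),\qquad \dot v_1=-v_2,\qquad \dot v_2=v_1+\mu,\qquad e=x_1-v_1.
\end{aligned}
$$
Here $u$ is the held input, $|w|\le1$, $\mathsf M=\mathrm{diag}(-1,-2)$ and $\mathsf N=[1,2]^{\mathsf T}$. The matrix $\mathsf T$ solves $\mathsf M\mathsf T+\mathsf N[1,0]=\mathsf TA$, and $H=[1,0]\mathsf T^{-1}=[-2,\ 5/2]$.

The tuning in [1] is $\kappa(e)=-30e-e^3$ and $\sigma(s)=(0.99/40)s$. Thus $a=30+3e^2$, and the relaxation factor at $e=0$ is $0.7425$.

Let all reference models start in the same state, so that $\mu\equiv0$. Take
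$$
w=0,\qquad z(0)=0,\qquad \eta(0)=0,\qquad x_1(0)=1,\qquad v(0)=(1,\epsilon).
$$
Initially $e=0$, $\dot e=\epsilon$ and $\ddot e=-1$. Hence $Y_0=-30\epsilon$ and $Y_1=30$. The state with $\epsilon=0$ is a turning point, so Theorem III.1 shows that the solution is Zeno for every sufficiently small $\epsilon>0$.

As $\epsilon\to0$, the limit in (7) tends to $(40/0.99-30)/2\approx5.2$. Iterating the limiting law $h\mapsto5.2h^2$ from $10^{-2}$ gives approximately $5\times10^{-4}$, $10^{-6}$ and $10^{-11}$. A fixed-step simulation can therefore step over the accumulation after recording only a few events.

To apply Theorem IV.1, set
$$
y=e,\qquad \zeta_1=z_1,\qquad \zeta_2=z_2-v_1-v_2,\qquad \zeta_3=\eta-(1-w)\mathsf Tv-\mathsf Ne.
$$
With $\varphi=-\zeta_2+\zeta_1(e+v_1)+we$, the system becomes
$$
\begin{aligned}
\dot\zeta_1&=-\zeta_1,\qquad \dot\zeta_2=-\zeta_2+2e-\mu,\\
\dot\zeta_3&=\mathsf M\zeta_3+\mathsf M\mathsf Ne-\mathsf N\varphi-(1-w)\mathsf TB\mu,\\
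\dot e&=u+\varphi+H\zeta_3+3e.
\end{aligned}
$$
This has the form (3) with $b=1$. The $\zeta$-subsystem is a cascade of stable linear filters, and $|\zeta_1e|\le(\zeta_1^2+e^2)/2$. For $v$ in a known compact set, Assumptions 2 and 3 therefore hold with $\gamma_y(r)$ a multiple of $r+r^2$. It follows that $\chi(r)$ is bounded by a multiple of $r+r^4$.

Take $\lambda=2/3$ and $\psi(e)=k_0(e+e^5)$, with $k_0$ large enough for (14). The relaxation factor at the origin is now $3/2$, and all conclusions of Theorem IV.1 hold.

## VI. Conclusion

The derivative trigger acts as a relaxation step on the rate of the feedback signal. Under-relaxation prevents the control from reversing and produces Zeno behavior at turning points. Over-relaxation forces reversals, which an analytic loop confined to a compact set cannot repeat arbitrarily fast. Under Assumptions 2 and 3, this gives global perturbed output regulation with the same triggering rule and a bounded event count when $b_2<2b_1$.

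The boundary cases $\theta=1$ and $b_2=2b_1$ are not settled here. As in [1], the derivative $q$ is assumed to be available exactly. Measurement noise, multiple inputs and non-analytic plants in the over-relaxed regime are not treated.
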